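# The Sample Complexity of Hinge-Loss Hyperbolic Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic ordinal embedding (HOE) learns the positions of $N$ entities in a hyperbolic ball of radius $R$ from random triplet comparisons. Suzuki et al. (2021) bounded its excess risk on $S$ comparisons by $\tilde O(e^{2R}\sqrt{N/S})$, so that $\tilde O(e^{4R}N)$ comparisons suffice. However, their analysis does not say how much of this cost is necessary. The difficulty is that a learner can avoid the cost by keeping its representations close together. In this paper, we construct comparisons that force every good embedding to spread out. For the hinge loss, in every fixed dimension $D\ge2$, we show that the sample complexity of their model at constant accuracy is
$$\tilde\Theta\big(e^{2R}+e^{R}N^{3/2}\big)\qquad\text{whenever } R\lesssim N\le e^R .$$
The lower bound holds for every algorithm that outputs an embedding, and empirical risk minimization attains it. Hence the factor $e^{2R}\sqrt N$ in the known bound can be reduced to $e^R+e^{R/2}N^{3/4}$, and in this range no further, up to logarithms.

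## 1. Introduction

Ordinal embedding places entities in a metric space using answers to the question "is $i$ closer to $j$ or to $k$?" Hyperbolic space is an attractive target because trees embed in the hyperbolic plane with arbitrarily low distortion (Sarkar, 2011). This has motivated HOE (Suzuki et al., 2019; Tabaghi & Dokmanić, 2020) as an alternative to Euclidean ordinal embedding (EOE).

Suzuki et al. (2021) gave the first generalization bound for HOE. They score a triplet by a difference of hyperbolic cosines of distances, which is linear in the Lorentz Gramian matrix. Their bound grows like $e^{2R}\sqrt N$, and they interpret the exponential factor as the price of hyperbolic space's capacity. They also point out that the bound gains nothing from a low dimension. It is therefore natural to ask whether an exponential price is really paid in a fixed dimension, and if so, what it is.

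In this paper, we answer these questions for the hinge loss, keeping their hypothesis function, radius restriction and data model. The price is exponential even in the plane, but the exponent is half of theirs. The dependence on $N$ is also different: the sample complexity is essentially independent of $N$ up to $N=e^{2R/3}$, and then grows like $N^{3/2}$. Our bounds match up to $N=e^R$, which is the order of the largest number of unit-separated points in a hyperbolic disc of radius $R$.

### 1.1. Our Contributions

We prove a lower bound for all learners (Theorem 1) and an upper bound for empirical risk minimization (Theorem 2). Together they determine the sample complexity for $R\lesssim N\le e^R$ up to powers of $\ln N$. For larger $N$, we show that Theorem 2 remains optimal as a guarantee for all embeddings that fit the sample (Proposition 4). To our knowledge, Theorem 1 is the first lower bound for HOE that is exponential in the radius in a fixed dimension.

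### 1.2. Related Work

The bound of Suzuki et al. (2021) extends the EOE bound of Jain et al. (2016). Suzuki et al. (2023) bound a clipped risk of graph embedding through the $\ell^2$-norm of the hypothesis values. That norm is polynomial in $R$ for distances, but of order $Ne^{2R}$ for their hyperbolic cosines.

For the zero-one loss, Alon et al. (2024) showed that EOE has VC dimension $\Theta(N\min\{D,N\})$, and Arvanitakis et al. (2026) settled the version with a margin. Park et al. (2015) proved lower bounds for collaborative ranking under a nuclear norm constraint. Rawal & Vishwanath (2026) obtained minimax rates for classification on a given hyperbolic embedding. None of these works gives the cost of the radius for learning an embedding in a fixed dimension. Parameter counting with standard localization (Bartlett et al., 2005) gives the sample size $\tilde O(e^{2R}N)$, and we claim no novelty for that branch of Theorem 2.

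Several of our ingredients have precedents. Hazan et al. (2014) showed that the diameter of the parameter set is costly for proper logistic regression in a fixed dimension. Goodman et al. (1990) showed that order types can force a large spread. The bipyramid in Lemma 5 goes back to Beckman & Quarles (1953), and the choice of rows in Lemma 6 is a barycentric spanner (Awerbuch & Kleinberg, 2004).

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The positive constants $C,c$ depend at most on $D$ and may change between occurrences. A tilde on $O$ or $\Theta$ hides powers of $\ln N$.

### 2.1. Ordinal Embedding

Let $N\ge3$. A triplet $(i;j,k)$ consists of an anchor $i$ and two other distinct entities. We identify it with $(i;k,j)$, reversing the label. The set $\mathcal T$ of triplets thus has $N(N-1)(N-2)/2$ elements. The label $y=+1$ reports that $j$ is farther from $i$ than $k$ is, and $y=-1$ reports the opposite.

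### 2.2. Hyperbolic Space

Let $\mathbb L^D$ be the hyperboloid model, with distance $d$. For $z=(z_1,\dots,z_N)\in(\mathbb L^D)^N$, define the matrix $A=A(z)$ by
$$A_{ij}=\cosh d(z_i,z_j).$$
It is the negative of the Lorentz Gramian of $N$ vectors in $\mathbb R^{1+D}$, so $\operatorname{rank}A\le D+1$. We also use the isometric half-space model $\mathbb R^{D-1}\times\mathbb R_{>0}$, in which
$$\cosh d\big((x,\zeta),(x',\zeta')\big)=\frac{|x-x'|^2+\zeta^2+\zeta'^2}{2\zeta\zeta'}.\tag{1}$$

### 2.3. HOE and EOE

Let $\ell(x)=(1+x)_+$ be the hinge loss. The expected risk of HOE is
$$\mathcal R(z)=\mathbb E\,\ell\big(-y(A_{ij}-A_{ik})\big),$$
and the empirical risk $\hat{\mathcal R}(z)$ is the corresponding average over the sample. Let $\mathcal B_R$ be the set of $z$ whose points all lie within distance $R$ of the origin, and let $z^*$ minimize $\mathcal R$ over $\mathcal B_R$. The *excess risk* of $z$ is $\mathcal R(z)-\mathcal R(z^*)$. Placing all entities at one point shows that $\mathcal R(z^*)\le1$. EOE is defined in the same way, with squared Euclidean distances as the entries of $A$.

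## 3. Finite Sample Lower and Upper Bounds for HOE

### 3.1. Assumptions on Data Generation

We use the data model of Jain et al. (2016) and Suzuki et al. (2021).

**Assumption 1.** The sample consists of $S$ independent labeled triplets. Each triplet is uniform on $\mathcal T$, and
$$\mathbb P[y=+1\mid(i;j,k)]=g\big(\xi^*(i,j)-\xi^*(i,k)\big).$$
Here $g:\mathbb R\to[0,1]$ is a link function, and $\xi^*$ is a symmetric dissimilarity that takes different values on different pairs.

We call $g$ *regular* if it is continuous and nondecreasing, $g(-x)=1-g(x)$, and $g(x)\to1$ as $x\to\infty$. The logistic and probit links are regular. A *learner* is a possibly randomized map from samples to $(\mathbb L^D)^N$. It may know $g$, and its output need not lie in $\mathcal B_R$.

### 3.2. Main Result: Sample Complexity

**Theorem 1 (lower bound).** *For every $D\ge2$ there are $\varepsilon_0,c,C>0$ with the following property. Let $g$ be regular, $R\ge C$, $N\ge CR$, and*
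$$S\le c\max\Big\{e^{2R},\ \frac1R\min\big\{e^RN^{3/2},\,e^{3R/2}N\big\}\Big\}.$$
*Then for every learner there is a $\xi^*$ such that, under Assumption 1, the learner's excess risk is at least $\varepsilon_0$ with probability at least $1/10$.*

For the upper bound, define
$$\Gamma=\min\big\{e^{2R}+e^RN^{3/2},\ e^{2R}N\big\}.$$

**Theorem 2 (upper bound).** *Let the sample be i.i.d. with uniform triplets and an arbitrary conditional law of the label. For $\delta\in(0,1)$, put*
$$\gamma=\frac{D^3\,\Gamma\ln^3N+e^{2R}\ln(1/\delta)}{S}.$$
*With probability at least $1-\delta$, every $z\in\mathcal B_R$ with $\hat{\mathcal R}(z)\le\hat{\mathcal R}(z^*)$ satisfies*
$$\mathcal R(z)-\mathcal R(z^*)\le C(\sqrt\gamma+\gamma^2),$$
*where $C$ is absolute. The same holds for every 1-Lipschitz loss with $\ell(x)\ge x_+$ and $\ell(0)\le1$, such as the logistic loss.*

Fix $D\ge2$, a regular link and $\varepsilon\in(0,\varepsilon_0]$. Let $S^*$ be the least sample size at which some learner has excess risk below $\varepsilon$ with probability at least $0.95$, for every $\xi^*$.

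**Corollary 3.** *If $R\ge C$ and $CR\le N\le e^R$, then*
$$c\,\frac{e^{2R}+e^RN^{3/2}}{\ln N}\ \le\ S^*\ \le\ C\,\frac{(e^{2R}+e^RN^{3/2})\ln^3N}{\varepsilon^2}.$$

*Proof.* For the upper bound, apply Theorem 2 to an empirical risk minimizer. For the lower bound, use the first term of Theorem 1 if $N\le e^{2R/3}$. Otherwise use the second term and $R\le\frac32\ln N$. ∎

The following table summarizes the sample sizes up to logarithms. The bound of Suzuki et al. (2021) is $e^{4R}N$ in every row.

| Range of $N$ | Necessary | Sufficient |
|---|---|---|
| $CR\le N\le e^{2R/3}$ | $e^{2R}$ | $e^{2R}$ |
| $e^{2R/3}\le N\le e^{R}$ | $e^RN^{3/2}$ | $e^RN^{3/2}$ |
| $e^{R}\le N\le e^{2R}$ | $e^{3R/2}N$ | $e^RN^{3/2}$ |
| $N\ge e^{2R}$ | $e^{3R/2}N$ | $e^{2R}N$ |

In the last two rows, $\Gamma$ is still the right quantity for a statement of the form of Theorem 2.

**Proposition 4.** *Let $R\ge C$, $N\ge e^R$ and $S\le c\Gamma$. There are a distribution with uniform triplets and an expected risk minimizer $z^*$ such that, with probability at least $2/5$, some $z\in\mathcal B_R$ has $\hat{\mathcal R}(z)\le\hat{\mathcal R}(z^*)$ and excess risk at least 1.*

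*Proof.* See Supplementary Materials, Section E. ∎

### 3.3. Comparison between EOE and HOE

The proof of Theorem 2 uses only that the matrices $A$ are symmetric, have a common diagonal, bounded rank and bounded nonnegative entries, and include a constant matrix. It therefore applies to EOE with $2R$ in place of $e^R$. In a fixed dimension, EOE needs at most $\tilde O(R^2+RN^{3/2})$ comparisons, whereas HOE needs at least $ce^{2R}$. The exponential gap that Suzuki et al. (2021) observed between two upper bounds is thus a gap between the two learning problems.

**Remark.** For fixed $R$, their bound shows that far fewer comparisons than pairs of entities suffice. This is no longer true when the radius grows with $N$. At $R=\ln N$, the sample complexity is $\tilde\Theta(N^{5/2})$.

### 3.4. Limitation

For $N>e^R$, our bounds on $S^*$ differ by a factor of up to $e^{R/2}$, apart from logarithms. We do not claim optimal dependence on $\varepsilon$ or $D$, and our $\varepsilon_0$ is small. Theorem 1 concerns the unclipped hinge risk of an embedding under the $\cosh$ transformation. It makes no claim about the zero-one or ramp loss, or about losses applied to the distance itself.

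## 4. Proof Techniques

In this section, we first explain the obstacles to the two theorems. We then state one key lemma for each, and finally sketch the proofs.

### 4.1. Difficulty in HOE and Our Solution

A wrong comparison can cost as much as $e^{2R}$, so rare labels can matter. But they matter only to a learner that uses large distances, and the one-point embedding already has risk 1. A lower bound must therefore use a gain of less than 1 in risk to force entries of $A$ of order $e^{2R}$. We achieve this by repeatedly amplifying the unit margin of the hinge loss through the rank constraint.

For the upper bound, a global complexity calculation cannot work, because the Rademacher complexity scales with the full range $e^{2R}$ of the hypotheses. Variance bounds alone still pay for all $ND$ parameters. We show that, under uniform sampling, embeddings of low risk form a much smaller set, since their rows must be nearly sorted in a common way.

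### 4.2. Forcing Large Distances by Bipyramids

Put $\lambda=2D/(D-1)\in(2,4]$. The next lemma concerns two nearly regular simplices that share a facet.

**Lemma 5.** *Let $z_0,\dots,z_{D+1}\in\mathbb L^D$, $a>0$ and $\eta\ge1$. Suppose that $A_{0,D+1}\ge a-\eta$, and that $|A_{ij}-a|\le\eta$ for all other pairs $i<j$. Then $A_{0,D+1}\ge\lambda a-C\eta$.*

*Proof.* See Supplementary Materials, Section A. ∎

We chain these bipyramids, using the long diagonal of each as an edge of the next. The factor $\lambda$ is also attainable, so the chain loses nothing in the exponent of $R$.

### 4.3. Covering the Low-Risk Lorentz Gramian Matrices

Put $B=\cosh2R$, $r=D+1$ and $\mathcal A_\rho=\{A(z):z\in\mathcal B_R,\ \mathcal R(z)\le\rho\}$.

**Lemma 6.** *In the setting of Theorem 2, let $\rho\ge1$ and let $K$ be a positive integer. Then $\mathcal A_\rho$ contains a $(6r^2B/K)$-net for $\|\cdot\|_{\max}$ whose log-cardinality is at most*
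$$\min\Big\{3K\big(r+\sqrt{r\rho N^3/B}\big)\ln(N+1),\ \ rN\ln(2K)\Big\}.$$

*Proof.* See Supplementary Materials, Section C. ∎

### 4.4. Proof Sketch of Theorems 1 and 2

The chain forces gaps of size $\beta\asymp e^{2R}$ in every good embedding. Such gaps are harmful if labels are flipped with probability about $1/\beta$. A learner needs about $\beta$ comparisons to detect the flips, which gives the first term.

For the second term, let a distant anchor rank $\Theta(N)$ entities over a range $\beta$. Misordering them at resolution $1/K$ affects a fraction $1/(NK)$ of all triplets and costs $\beta/K$ on each. The resulting risk is constant for $K=\sqrt{\beta/N}$. A given entity appears in such a triplet with probability about $1/(N^2K)$, so $N^2K\asymp e^RN^{3/2}$ comparisons are necessary.

For Theorem 2, we chain the nets of Lemma 6. An increment at scale $B/K$ has variance $O(\rho B/K)$. Its product with the entropy is $\tilde O(B+\sqrt{BN^3})$ at every scale when $\rho$ is constant. Sections B and D give the complete proofs.

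## 5. Conclusion

We have determined the sample complexity of hinge-loss HOE in every fixed dimension $D\ge2$ for $R\lesssim N\le e^R$. The exponent of the radius in the earlier bound can be halved, and no learner can do better. The optimal sample size for $N>e^R$, and its dependence on a growing dimension, remain open.

---

# Supplementary Materials

## A. Proof of Lemma 5

The claim is trivial if $a\le2\eta$ or $A_{0,D+1}\ge\lambda a$. Otherwise $\tau=A_{0,D+1}/a$ lies in $[1/2,\lambda]$.

Let $X$ be the $(D+2)\times(D+2)$ matrix with zero diagonal, $X_{0,D+1}=X_{D+1,0}=\tau$, and all other entries 1. It has eigenvalue $-\tau$ on $(1,0,\dots,0,-1)$. It has eigenvalue $-1$ on the $(D-1)$-dimensional space of zero-sum vectors supported on $[D]$. On vectors $(u,v,\dots,v,u)$ it acts as $\begin{pmatrix}\tau&D\\2&D-1\end{pmatrix}$. Hence
$$|\det X|=(D-1)\,\tau\,(\lambda-\tau).$$
On the other hand, $A$ is singular and $\|A/a-X\|_{\max}\le\eta/a\le1/2$. The determinant is Lipschitz on bounded sets, so $\lambda-\tau\le C\eta/a$. ∎

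## B. Proof of Theorem 1

We use a large integer $M$, with $\theta=1/(10M)$, and a scale $\kappa\ge1$ chosen after $M$. Both will depend only on $D$. The constants $C,c$ in this section do **not** depend on $M$ or $\kappa$, while those implicit in $\lesssim$ and $\asymp$ may. We assume that $R$ and $N/R$ are sufficiently large in terms of $D$, $M$ and $\kappa$.

### B.1. Ideal distributions

We first allow ties, and remove them in Section B.6. For a symmetric dissimilarity $\xi$, let $P_\xi$ draw a uniform triplet and label it by the sign of $\xi(i,j)-\xi(i,k)$, using a fair coin in case of a tie.

Orient a triplet so that $\xi(i,j)\ge\xi(i,k)$, and put $h=A_{ij}-A_{ik}$. Define its *regret* by
$$\operatorname{reg}=\begin{cases}(1-h)_+&\text{if the inequality is strict},\\ \tfrac12(|h|-1)_+&\text{if it is a tie}.\end{cases}$$
Let $\Delta=\Delta(z)$ be the mean regret over $\mathcal T$. Under $P_\xi$, we have $\mathcal R(z)=\mathbb P[\text{tie}]+\Delta(z)$.

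In both cases $h\ge-1-2\operatorname{reg}$. Write $\bar A(X,Y)$ for the mean of $A$ over $X\times Y$. If $X,Y,Z$ are disjoint and $\xi(i,j)\ge\xi(i,k)$ on $X\times Y\times Z$, averaging gives
$$\bar A(X,Y)\ge\bar A(X,Z)-1-\frac{N^3\Delta}{|X||Y||Z|}.\tag{2}$$

### B.2. The chain and its realization

A *site* is a pair $(x,\omega)$ of a position $x\in\mathbb R^{D-1}$ and a weight $\omega>0$. Define
$$\xi\big((x,\omega),(x',\omega')\big)=\omega\omega'|x-x'|^2.$$
Let $\beta=\lambda^n$, with $n$ chosen below. We add a site $\infty$, with $\xi(\infty,(x,\omega))=64\beta\omega$ and $\xi(\infty,\infty)=0$. All other sites we use satisfy $|x|\le8\sqrt\beta$ and $2^{-9}\le\omega\le450$.

The *standard placement* sends $(x,\omega)$ to $(\sqrt{2\kappa}\,x,1/\omega)$ and $\infty$ to $(0,128\kappa\beta)$ in the half-space. By (1), two finite sites then satisfy
$$\cosh d=\kappa\xi+\tfrac12(\omega/\omega'+\omega'/\omega).\tag{3}$$
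For all pairs, including those with $\infty$, (1) gives $|\cosh d-\kappa\xi|\le C$.

There is an absolute $C_0\ge1$ such that every placed site has $\cosh d\le C_0\sqrt{\kappa\beta}$ from the point $(0,\sqrt{\kappa\beta})$. We take this point as the origin, and let $n$ be maximal subject to $C_0\sqrt{\kappa\beta}\le\cosh R$. Then the standard placement lies in $\mathcal B_R$, $\beta\asymp e^{2R}$, and $n\le3R$.

**Chain sites.** Let $o=(0,1)$. Let $u_1,\dots,u_D\in\mathbb R^{D-1}$ be unit vectors forming a regular simplex, so that $|u_l-u_{l'}|^2=\lambda$ for $l\ne l'$. With $\nu=-\lambda^{-1/2}$, define for $s\ge0$ and $l\in[D]$
$$p_{s,l}=\nu^{s+1}\Big(u_l+\frac{\nu}{1-\nu}u_1\Big),\qquad v_{s,l}=\Big(\frac{p_{s,l}}{|p_{s,l}|^2},\ \lambda^s|p_{s,l}|^2\Big),\qquad v_s=v_{s,1}.$$
Since $|\nu/(1-\nu)|<1/2$, the weights lie in $[1/16,9/8]$, and for $s\le n$ the positions have norm at most $4\sqrt\beta$. Direct calculation gives
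$$\xi(o,v_{s,l})=\lambda^s,\qquad \xi(v_{s,l},v_{s',l'})=\lambda^{s+s'}|p_{s,l}-p_{s',l'}|^2,\qquad p_{s,l}-p_{s+1,1}=\nu^{s+1}u_l.$$
Consequently, in the *$s$-th bipyramid* $\{o,v_{s,1},\dots,v_{s,D},v_{s+1}\}$, every pair has $\xi=\lambda^s$, except that $\xi(o,v_{s+1})=\lambda^{s+1}$.

**Base sites.** Let $b_t=(t\alpha u_1,1)$ for $0\le t\le M$, so that $b_0=o$. Choose $\alpha\in(0,1/M)$ such that $\xi(b_t,v_{s,l})\ne\xi(b_t,b_{t'})$ for all $t,t',s,l$. This is possible because each difference is a polynomial in $\alpha$ with nonzero constant term.

**Entities.** We assign $\lceil\theta N\rceil$ entities to each of $b_1,\dots,b_M$, and $\lceil\theta N\lambda^{-s/2}\rceil$ entities to each $v_{s,l}$ with $s\le n$. At most $2(D+2)\theta^2N$ *extra* entities will be assigned to further sites. The remaining entities go to $o$, and for large $M$ they number at least $N/2$. Entities inherit $\xi$ from their sites. We use the name of a site also for its set of entities.

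**Lemma 7.** *If $\kappa$ is large enough in terms of $M$ and $D$, the standard placement has $\Delta\le C\theta^2$.*

*Proof.* Since $|\cosh d-\kappa\xi|\le C$, every regret is at most $C$. Fix $s_0$ with $\lambda^{-s_0/2}\le\theta$. There are at most $C\theta N$ chain entities, and at most $C\theta^2N$ of them have level $s>s_0$. Discard every triplet that contains an extra entity, a chain entity of level above $s_0$, or two chain entities. The discarded triplets form a fraction at most $C\theta^2$ of $\mathcal T$.

The remaining triplets use a finite set of sites that is independent of $N$, $R$ and $\kappa$. For large $\kappa$, the strict ones therefore have $h\ge1$. In a remaining tie $(i;j,k)$, the choice of $\alpha$ implies that $j$ and $k$ are both at base sites. They have equal weights, so $h=0$ by (3). Thus all remaining regrets vanish. ∎

### B.3. Every good embedding is large

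Call a function $G$ of the embedding *forced* if, for every $z\in(\mathbb L^D)^N$,
$$G\ge\beta\big(M/4-C(1+M^2\Delta)\big).\tag{4}$$
Put $a_s=\bar A(o,v_s)$.

**Lemma 8.** *The difference $a_n-a_{n-1}$ is forced, and hence so is $a_n$.*

*Proof.* The dissimilarity from $o$ increases strictly along $b_1,\dots,b_M,v_0$. Each of these $M$ steps satisfies $h\ge1-\operatorname{reg}$, and the steps use disjoint sets of at least $\theta^2N^3/2$ triplets. Averaging and summing give
$$a_0\ge M-\theta^{-2}\Delta.$$

Next, pick one entity from each site of the $s$-th bipyramid, where $s<n$. Let $E$ be the total regret of those triplets of picked entities that contain the one from $o$. The triplets $(o;v_{s,l},v_s)$, $(v_{s,l};o,v_{s,l'})$ and $(v_{s,l};o,v_{s+1})$ are ties. So every off-diagonal entry other than $A_{o,v_{s+1}}$ is within $2+2E$ of $a=A_{o,v_s}$. The triplet $(o;v_{s+1},v_s)$ gives $A_{o,v_{s+1}}\ge a-1-2E$.

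We apply Lemma 5 with $\eta=2+2E$ and average over the picked entities. By the sizes of the sites,
$$a_{s+1}\ge\lambda a_s-C(1+\theta^{-2}\lambda^s\Delta_s),\tag{5}$$
where $\Delta_s$ is the contribution to $\Delta$ of the triplets used. Different bipyramids share at most two sites, so $\sum_s\Delta_s\le\Delta$. Dividing (5) by $\lambda^{s+1}$ and summing, we obtain
$$a_{n-1}\ge\lambda^{n-1}\big(M-C(1+M^2\Delta)\big).$$
One more application of (5), with $\lambda-1\ge1$ and $\lambda^{n-1}\ge\beta/4$, completes the proof. ∎

We will pass from one forced quantity to another by (2). This preserves (4) whenever
$$|X||Y||Z|\ge c\,\theta^2N^3/\beta.\tag{6}$$
Only a bounded number of steps occur, so one constant $C=C_1\ge1$ serves in (4) throughout. Put $\Delta_0=1/(8C_1M)$. For large $M$, every forced $G$ satisfies
$$G<\beta\ \Longrightarrow\ \Delta>\Delta_0.\tag{7}$$
Each distribution $P_\xi$ below admits an embedding in $\mathcal B_R$ with $\Delta\le C\theta^2$. We fix $M$ so large that this is at most $\Delta_0/2$. Then $\Delta>\Delta_0$ implies excess risk at least $\Delta_0/2$.

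### B.4. The term $e^{2R}$

Copy the last bipyramid, multiplying all its weights by 400. Call the new sites $o'$, $v'_{n-1,l}$ and $v'_n$, and give each $\lceil\theta^2N\rceil$ extra entities. Two old sites have $\xi\le81\beta$, and an old and a new site have $\xi\le32400\beta$. Hence the two largest values of $\xi$ are $160000\beta/\lambda$ and $160000\beta$, which occur within the copy.

We have
$$\xi(o,v'_n)\ge\xi(o,v_n),\qquad \xi(v'_n,v'_{n-1})\ge\xi(v'_n,o),\qquad \xi(v'_{n-1},o')=\xi(v'_{n-1},v'_n).$$
For large $R$, these three triples of sites satisfy (6), as do all triples within the copy. By Lemma 8 and (2), $\bar A(o',v'_{n-1})$ is forced. The argument for (5), applied to the copy, then shows that
$$G=\bar A(o',v'_n)-\bar A(o',v'_{n-1})$$
is forced.

Let $P_0=P_\xi$. Define $P_1$ by flipping the label with probability $\pi=2/(\theta^6\beta)<1/2$ on the triplets that compare the two largest values of $\xi$.

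- If $G<\beta$, the excess risk under $P_0$ is at least $\Delta_0/2$, by (7) and Lemma 7.
- If $G\ge\beta$, the flipped labels on $(o';v'_n,v'_{n-1})$ contribute at least $\pi\theta^6G\ge2$ to the risk under $P_1$. The excess risk under $P_1$ is then at least 1.

For $S\le\theta^6\beta/4$, the two laws of the sample are within total variation distance $\pi S\le1/2$. So under one of them, the learner has excess risk at least $\Delta_0/2$ with probability at least $1/4$.

### B.5. The term depending on $N$

We now use different extra entities. Set
$$m=\Big\lceil\frac N{\sqrt\beta}\Big\rceil,\qquad K=16\Big\lceil\sqrt{\frac{\kappa m\beta}N}\Big\rceil,\qquad w=\Big\lfloor\frac{\theta^2N}K\Big\rfloor,\qquad F_0=\lceil2^{16}\kappa\theta^{-4}\rceil.$$
Then $K\ge32$ and $K^2\le1024\kappa m\beta/N$.

We may assume that $w\ge8Rm$. Indeed, if $m\ge2$, then $K\lesssim\beta^{1/4}$ and $w\gtrsim m\beta^{1/4}$, so this holds for large $R$. If $m=1$ and $w<8R$, then $e^RN^{3/2}/R\lesssim e^{2R}$, and Section B.4 already suffices.

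**The instance.** Put $\phi_t=1/8+t/K$, and call $(0,\phi_t/64)$ the *$t$-th ruler site*, for $t\le K+2$. The extra entities are:

- a set $F$ of $F_0m$ entities at $\infty$;
- $m$ entities at each of $q_+=(8\sqrt\beta\,u_1,\frac1{64})$ and $q_-=(8\sqrt\beta\,u_1,\frac1{64\lambda})$;
- a block $J_t$ of $w$ entities at the $t$-th ruler site, for each $t\in[K]$.

For large $R$, they number at most $2\theta^2N$. By construction,
$$\xi(\infty,q_+)=\xi(o,q_+)=\xi(o,v_n)=\beta,\qquad \xi(\infty,q_-)=\xi(o,q_-)=\xi(o,v_{n-1})=\beta/\lambda.\tag{8}$$

Let $J=\bigcup_tJ_t$, and draw $\sigma\in\{0,1\}^J$ uniformly. Let $\xi_\sigma$ agree with $\xi$, except that
$$\xi_\sigma(f,j)=\xi_\sigma(j,f)=\phi_{t+2\sigma_j}\,\beta\qquad(f\in F,\ j\in J_t).$$
The data follow $P_{\xi_\sigma}$, and $\Delta$ now refers to $\xi_\sigma$. Lemma 8 is unaffected, since it uses no extra entities.

**A good embedding exists.** Move each $j\in J_t$ to ruler site $t+2\sigma_j$. Let $\xi'$ be the resulting site dissimilarity, and use the standard placement. Lemma 7 bounds its mean regret with respect to $\xi'$. It remains to treat the triplets on which $\xi'$ and $\xi_\sigma$ give different signs in $\{-,0,+\}$. Each of them contains an entity of $J$, so they form a fraction at most $3\theta^2$ of $\mathcal T$.

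No such triplet has its anchor in $F$ or $o$, because those rows agree. None has its anchor in $J$ either. In such a row, $F$ is farthest under both dissimilarities, and the other entries are proportional.

For any other anchor $i$, put $d_i=\xi(i,o)/(64K)>0$. The values $\xi_\sigma(i,J_t)$ are spaced $d_i$ apart, and passing to $\xi'$ increases each entry of the row by $0$ or $2d_i$. A sign can therefore differ only if both differences have absolute value at most $2d_i$. Given one compared entity, this confines the compared entity in $J$ to five blocks. So at most $5wN$ triplets with anchor $i$ are affected, each with regret at most $C+2\kappa d_i$. Moreover,
$$\sum_{i\notin F}\xi(i,o)\le N+D\sum_{s\le n}(N\lambda^{-s/2}+1)\lambda^s+2m\beta\le Cm\beta.$$
Hence this embedding has
$$\Delta\le C\theta^2+C\kappa\frac{w\,m\beta}{N^2K}\le C\theta^2+C\theta^2\frac{\kappa m\beta}{NK^2}\le C\theta^2.$$

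**Most bits remain hidden.** Call $j\in J_t$ *exposed* if the sample contains a triplet $(f;j,k)$ with $f\in F$ and
$$k\in q_+\cup q_-\cup\bigcup_{|t'-t|\le2}J_{t'}.$$
No other triplet has a label law that depends on $\sigma_j$. Indeed, $F$ is always farthest from $j$, and base and chain entities have $\xi(f,\cdot)\ge4\beta>\xi_\sigma(f,j)>0$. Exposure depends only on the unlabeled triplets. So, given the sample, the bits of the unexposed entities are independent and uniform.

Suppose that $S\le N^3/(672F_0mw)$. At most $7F_0mw^2$ triplets expose a member of $J_t$, and $|\mathcal T|\ge N^3/4$. The number of such triplets in the sample is thus binomial with mean at most $w/24$. By the Chernoff bound, it reaches $w/4$ with probability at most $(e/6)^{w/4}\le4^{-R}$. Each triplet exposes at most two entities, and $K\le32e^R$. Therefore, with probability at least $7/8$, the unexposed part $U_t$ of every block has at least $w/2$ elements.

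**The learner pays for the hidden bits.** Condition on such a sample and on the learner's output. Put
$$U_-=\bigcup_{t\le K/16}U_t,\qquad U_+=\bigcup_{t>15K/16}U_t,\qquad G=\bar A(F,U_+)-\bar A(F,U_-).$$
Both sets have at least $\theta^2N/64$ elements. For every $\sigma$, we have $\xi_\sigma\le\beta/4\le\beta/\lambda$ on $F\times U_-$ and $\xi_\sigma\ge\beta$ on $F\times U_+$. Using (8), apply (2) to the triples
$$(F;U_+,q_+),\quad(q_+;F,o),\quad(o;q_+,v_n),\quad(o;v_{n-1},q_-),\quad(q_-;o,F),\quad(F;q_-,U_-).$$
All six satisfy (6), so $G\ge a_n-a_{n-1}-C\beta(1+M^2\Delta)$. Thus $G$ is forced. If $G<\beta$, then $\Delta>\Delta_0$ for every $\sigma$.

Suppose instead that $G\ge\beta$. Both $\bar A(F,U_\pm)$ are convex combinations of the numbers $\bar A(F,U_t)$, and the blocks in $U_-$ precede those in $U_+$. Hence
$$\sum_{t<K}\big(\bar A(F,U_{t+1})-\bar A(F,U_t)\big)_+\ge\beta.$$
By Jensen's inequality,
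$$\Sigma:=\sum_{f\in F}\ \sum_{t<K}\ \sum_{j\in U_t,\,k\in U_{t+1}}(A_{fk}-A_{fj})_+\ \ge\ F_0m\,\frac{w^2}4\,\beta.$$
If $\sigma_j=1$ and $\sigma_k=0$, then $\xi_\sigma(f,j)>\xi_\sigma(f,k)$, and the corresponding summand is at most the regret of $(f;j,k)$. The sum of these summands lies in $[0,\Sigma]$ and has conditional mean $\Sigma/4$. So it is at least $\Sigma/8$ with conditional probability at least $1/7$. On that event,
$$\Delta\ge\frac{F_0mw^2\beta}{16N^3}\ge\frac{F_0\theta^4}{2^{16}\kappa}\ge1,$$
where we used $w\ge\theta^2N/(2K)$.

Averaging over $\sigma$, we find a fixed $\sigma$ for which the excess risk is at least $\Delta_0/2$ with probability at least $1/8$. This covers the required sample sizes, because
$$\frac{N^3}{mw}\ge\frac{N^2K}m\ge N^{3/2}\sqrt{\beta/m}\gtrsim\min\{e^RN^{3/2},\,e^{3R/2}N\}.$$

### B.6. Removing ties and inserting the link function

Let $P$ be the hard distribution found above, and let $\xi$ be its dissimilarity. Replace the distinct values of $\xi$, in increasing order, by positive numbers with consecutive gaps $\Lambda$. If $P=P_1$, let the last gap instead be a number $x>0$ with $g(x)=1-\pi$. Then break all ties by a symmetric perturbation of size at most $1/\Lambda$. This defines a dissimilarity $\xi^*$ as in Assumption 1.

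By regularity of $g$, the resulting distribution converges to $P$ as $\Lambda\to\infty$. For any $\eta>0$, each labeled triplet eventually has at least $1-\eta$ times its probability under $P$. The risk of every embedding is then at least $1-\eta$ times its risk under $P$, and every sample has at least $(1-\eta)^S$ times its former probability. The minimum risk over $\mathcal B_R$ converges as well, because the loss is bounded there. Taking $\eta$ small and $\Lambda$ large proves Theorem 1 with $\varepsilon_0=\Delta_0/4$. ∎

## C. Proof of Lemma 6

**A few rows determine the matrix.** For $A\in\mathcal A_\rho$, choose rows that form a basis of the row space and span maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Enlarge their index set to a set $I$ of size $\min\{r,N\}$. Then $A=QA_{I*}$ with $\|Q\|_{\max}\le1$.

Suppose that $A'=Q'A'_{I*}$ has the same set $I$, and put $E=A-A'$. By symmetry,
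$$QE_{I*}=A-QA'_{II}Q'^\top,\qquad E_{*I}Q'^\top=QA_{II}Q'^\top-A'.$$
Hence $E=QE_{I*}+E_{*I}Q'^\top-QE_{II}Q'^\top$, and so $\|E\|_{\max}\le3r^2\|E_{I*}\|_{\max}$.

It therefore suffices to partition $\mathcal A_\rho$ into classes on which $I$ is fixed and the entries of $A_{I*}$ vary by at most $2B/K$. One representative from each class then gives the net. Recording $I$ and rounding these entries gives at most $2^NK^{rN}$ classes, which proves the second bound.

**Low risk restricts the level sets of a row.** For each triplet, choose a label of conditional probability at least $1/2$. Write $j\to_ik$ if this label reports that $j$ is closer to $i$ than $k$ is. For $U\subseteq[N]\setminus\{i\}$, let $\operatorname{cut}_i(U)$ count the pairs $j\to_ik$ with $j\in U$ and $k\notin U$. Put $U_i(\tau)=\{j\ne i:A_{ij}>\tau\}$. Since $\ell(x)\ge x_+$ and the triplets are uniform,
$$\sum_i\int_0^B\operatorname{cut}_i(U_i(\tau))\,d\tau=\sum_i\sum_{j\to_ik}(A_{ij}-A_{ik})_+\le2|\mathcal T|\rho\le\rho N^3.\tag{9}$$

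If $|U|=|U'|$, then
$$|U\setminus U'|^2\le\operatorname{cut}_i(U)+\operatorname{cut}_i(U'),$$
because every pair in $(U\setminus U')\times(U'\setminus U)$ is counted on the right. For each $i$ and each cardinality, fix a *reference set* that minimizes $\operatorname{cut}_i$. These sets do not depend on $A$. Every $U$ differs from the reference set of its cardinality in at most $2\sqrt{2\operatorname{cut}_i(U)}$ elements.

**Encoding.** Split $[0,B)$ into $K$ equal intervals. For each $i\in I$ and each interval, choose a threshold $\tau$ in it that minimizes $\operatorname{cut}_i(U_i(\tau))$. By (9), the cuts of these at most $rK$ level sets sum to at most $K\rho N^3/B$. By the Cauchy–Schwarz inequality, their symmetric differences from the reference sets have total size at most $3K\sqrt{r\rho N^3/B}$.

Write down $I$. Then, for each chosen level set, write its cardinality, the elements of its symmetric difference, and a terminating zero. This is a word over $\{0,\dots,N\}$ of length at most $3K(r+\sqrt{r\rho N^3/B})$, and we pad all words with zeros to a common length.

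The word determines the number $t$ of chosen level sets of row $i$ that contain $j$. This confines $A_{ij}$ to $[(t-1)B/K,(t+1)B/K]$. The diagonal of $A$ is fixed, so the words define a partition of the required kind. This proves the first bound. ∎

## D. Proof of Theorem 2

Fix $\rho=2^q$ with an integer $q\ge1$. For $m\ge1$, put $\epsilon_m=B2^{-m}$. Lemma 6 with $K=6r^22^m$ gives an $\epsilon_m$-net $\mathcal C_m\subseteq\mathcal A_\rho$. Let $H_m$ be the bound on its log-cardinality, and let $\mathcal C_0=\{A(z^*)\}$. The two bounds of the lemma give
$$\epsilon_mH_m\le Cr^3\big(B+\sqrt{\rho BN^3}\big)\ln N,\qquad \epsilon_mH_m\le Cr^2BN2^{-m/2}.$$
We may use the first for $m\le2\log_2N$ and the second afterwards, or the second throughout. Taking the better option yields
$$\sum_m\sqrt{\epsilon_mH_m}\le C\rho^{1/4}\sqrt{D^3\Gamma\ln^3N}.$$
Put $u_m=2H_m+m+q+\ln(1/\delta)$. Since $B\le e^{2R}\le\Gamma$ and $q\le2\sqrt\rho$,
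$$\sum_m\sqrt{\epsilon_mu_m}\le C\rho^{1/4}\sqrt{\gamma S}.\tag{10}$$

Take $A\in\mathcal C_m$ and $A'\in\mathcal C_{m-1}$ with $\|A-A'\|_{\max}\le3\epsilon_m$, and let $\psi$ be the difference of their losses. Then $|\psi|\le6\epsilon_m$. Both losses are nonnegative with mean at most $\rho$, so $\mathbb E\psi^2\le12\epsilon_m\rho$. By Bernstein's inequality, with probability at least $1-e^{-u_m}$, the mean of $\psi$ exceeds its sample mean by at most
$$C\Big(\sqrt{\frac{\rho\,\epsilon_mu_m}S}+\frac{\epsilon_mu_m}S\Big).$$
There are at most $e^{2H_m}$ such pairs. So, with probability at least $1-\delta$, these inequalities hold for all pairs and all $m,q\ge1$.

For $A(z)\in\mathcal A_\rho$, sum them along the nearest points to $A(z)$ in $\mathcal C_0,\mathcal C_1,\dots$. By (10) and its square,
$$\big[\mathcal R(z)-\mathcal R(z^*)\big]-\big[\hat{\mathcal R}(z)-\hat{\mathcal R}(z^*)\big]\le C\big(\rho^{3/4}\gamma^{1/2}+\rho^{1/2}\gamma\big).$$

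Now suppose that $\hat{\mathcal R}(z)\le\hat{\mathcal R}(z^*)$, and let $X$ be the excess risk of $z$. Since $\mathcal R(z)\le1+X$, we can choose $\rho\le2(1+X)$. If $X\le1$, we obtain $X\le C(\sqrt\gamma+\gamma)$. If $X>1$, we obtain $X\le C(X^{3/4}\sqrt\gamma+X^{1/2}\gamma)$, and hence $X\le C\gamma^2$. As $\gamma\le\sqrt\gamma+\gamma^2$, the theorem follows. ∎

## E. Proof of Proposition 4

Set $m=\lceil1024N/B\rceil$ and $K=\lfloor\sqrt{mB/N}/32\rfloor\ge1$. For large $R$ and $N\ge e^R$, we have $m\le N/2$, $K\le B/8$ and $K^2\le N^2/32$. Take a set $F$ of $m$ entities, and split the others into blocks $J_1,\dots,J_K$ of size at most $2N/K$. Let $\xi(f,j)=t$ for $f\in F$ and $j\in J_t$, and let $\xi=0$ on all other pairs. The data follow $P_\xi$.

Define $z^*$ by placing $F$ at one end of a diameter of the ball, and $J_t$ on that diameter with
$$A_{fj}=\frac B2+\frac{(t-1)B}{2K}.$$
Any two points of the diameter with $A_{fj}\in[B/2,B]$ are within distance 1 of each other. Hence $z^*$ has zero regret and minimizes the expected risk.

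Call an entity *exposed* if some sampled triplet with anchor in $F$ compares it with a member of its own block. At most $mN^2/K$ triplets are of this kind. Suppose that $S\le N^2K/(320m)$, a threshold that is at least $c\Gamma$. The expected number of exposed entities is then at most $N/40$. By Markov's inequality, with probability at least $0.9$, at least $N/4$ entities outside $F$ are unexposed.

Obtain $z$ by moving half of the unexposed entities of each block, rounded down, along the diameter so that $A_{fj}$ grows by $B/(4K)$. By convexity, the number of pairs of a moved and an unmoved entity in a common block is at least
$$\frac14\Big(\frac{N^2}{16K}-K\Big)\ge\frac{N^2}{128K}.$$
With any anchor in $F$, such a pair has regret at least $B/(16K)$. Therefore
$$\mathcal R(z)-\mathcal R(z^*)=\Delta(z)\ge\frac{mB}{1024NK^2}\ge1.$$

The losses of $z$ and $z^*$ agree on every sampled triplet that meets $F$. On the other triplets, the labels are fair coins and $|h|\le1$ for both embeddings, so the loss is $1-yh$. Since $z$ depends only on the unlabeled triplets, $\hat{\mathcal R}(z)-\hat{\mathcal R}(z^*)$ is conditionally symmetric about zero. It is thus nonpositive with conditional probability at least $1/2$, and the total probability is at least $0.45$. ∎
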